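# Which Weights Make Resampling Moments Cheap?

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a weighted $v$-statistic are usually simple, and known before the data arrive. We ask how much this can reduce the cost of exact resampling moments. For permutation of second order statistics the answer is all or nothing. In a family of real weights closed under deleting observations, there are two cases. Either the weights are additive outside a bounded set, and one cost exponent suffices for all moments, or every moment has exactly the exponent that it has for arbitrary weights. A classification of the same kind holds in every order for weights that depend only on the set of indices. We also determine the bootstrap exponent, which obeys a different rule. For example, the third permutation moment of a lag-one serial statistic is as costly as matrix multiplication, while each of its bootstrap moments has quadratic cost. For an unweighted $v$-statistic the roles are reversed. No complexity hypothesis is used.

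## 1 Introduction

A permutation or bootstrap distribution is often summarized by its first few moments [13]. For weighted $v$-statistics, these can be computed exactly without resampling. Barvinok [1] gave a polynomial algorithm for each fixed permutation moment. Zhou, Park and Fu [12] treated both kinds of resampling by summing over orbits of indices, with the orbits listed offline. They observed that in their scheme the bootstrap is a sub-problem of permutation, and that the two have the same level of cost.

These algorithms accept arbitrary weights. In practice the weights record group membership, pairing or adjacency in time, and they too are available offline. It is natural to expect that an algorithm tailored to two groups, or to a path, could do much better than a general one.

In this paper, we determine when that is possible. Let $\gamma_j(r)$ be the cost exponent of the hardest contraction of $r$ tensors of order $j$. For families of weights of order $d$ that are closed under deleting observations, we prove the following.

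- If the weights contain unboundedly many disjoint $d$-way interactions, the $r$-th permutation moment has exponent exactly $\gamma_d(r)$, for every $r$.
- For weights that depend only on the set of indices, the permutation exponent is $\gamma_j(r)+O(1)$, where $j$ is the order of interaction that remains after removing boundedly many observations.
- The bootstrap exponent is that of the hardest orbit carrying nonzero weight. For nonnegative weights it depends only on their support.

These are Propositions 6 and 7. Proposition 5 gives versions for individual weight arrays.

The closest earlier work is by Curticapean, Dell and Marx [4]. They showed that a linear combination of graph homomorphism counts is as hard as its hardest term with nonzero coefficient, and that every $r$-edge graph contributes to the count of $r$-matchings. We use both ideas. Their criterion does not say which coefficients of a permutation moment are nonzero. These coefficients are signed polynomials in the weights, and they can vanish. Our main contribution is to control this cancellation for arbitrary real weights.

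Curticapean and Marx [5] classified the cost of counting a single subgraph pattern by its vertex cover number, whereas a moment mixes many patterns. Chen, Liu and Zhang [3] gave treewidth upper bounds for exact $U$-statistics. To our knowledge, the dependence of resampling cost on the weights has not been classified before.

The quantitative lower bounds in [4] assume the counting exponential time hypothesis, of which a refutation was recently announced [14]. Our results compare exponents unconditionally, so they hold whatever the values $\gamma_j(r)$ turn out to be. All proofs are in the supplementary material.

## 2 Basic idea

A *design* of order $d$ is a real symmetric function $w$ on $I^d$, where $I$ is a set of $n$ indices. The data enter through a symmetric table $h$ on $[n]^d$, which lists the values of the data function. For $\sigma:I\to[n]$, put
$$T_w(h;\sigma)=\sum_{i\in I^d}w(i_1,\dots,i_d)\,h(\sigma i_1,\dots,\sigma i_d).$$
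The map $\sigma$ is a uniform bijection for permutation and a uniform function for the bootstrap. In either case $E_\sigma T_w(h;\sigma)^r$ is a polynomial in the entries of $h$. By polarization, $2^r$ evaluations of it give a joint moment:
$$E_\sigma\prod_{k=1}^rT_w(h_k;\sigma)=\frac1{r!}\sum_{K\subseteq[r]}(-1)^{r-|K|}E_\sigma T_w\Big(\sum_{k\in K}h_k;\sigma\Big)^r.\tag{1}$$

**Terminology.** The *cost* of a polynomial is the size of the smallest arithmetic circuit over $\mathbb C$ that computes it. A circuit may depend on $w$ in any way, so all offline work on the weights is free. A *sub-design* is the restriction of $w$ to a subset of $I$. A family $\mathcal W$ of designs of order $d$ is *hereditary* if it has arbitrarily large members and contains all sub-designs of its members. Constants in cost bounds may depend on $d$, $r$ and $\mathcal W$.

**Definition 1.** The *permutation exponent* $\alpha(r)$ of $\mathcal W$ is the infimum of all $a\ge d$ such that the $r$-th permutation moments of the members of $\mathcal W$ have cost $O(n^a)$. The *bootstrap exponent* $\beta(r)$ is defined likewise.

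The restriction $a\ge d$ pays for reading the table.

**Definition 2.** A *pattern* is a sequence $F=(e_1,\dots,e_r)$ of nonempty finite sets, with union $V$. It is *$j$-uniform* if every $|e_k|=j$. Its *contraction* on tables $g_k:[N]^{e_k}\to\mathbb C$ is
$$C_F(g)=\sum_{y\in[N]^V}\prod_{k=1}^r g_k(y|_{e_k}).$$
Let $\gamma(F)$ be the infimum of all $a$ for which $C_F$ has cost $O(N^a)$. Let $\gamma_j(r)$ be the maximum of $\gamma(F)$ over patterns with $r$ sets of size at most $j$.

Sets can be padded with new elements, so the maximum is attained by a $j$-uniform pattern. Clearly $\gamma_j(r)\ge j$ and $\gamma_1(r)=1$. Also
$$\gamma_2(3)=\gamma_2(4)=\omega,$$
the exponent of matrix multiplication. Indeed, these contractions need only matrix products, and the gradient of the triangle contraction computes a matrix product at constant overhead [2]. With $\binom k2$ sets of size two, one can count weighted $k$-cliques.

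The relaxed orbit sums of [12] are multiples of contractions. The orbit method gives the following known upper bound.

**Proposition 1.** For $k\in[r]$, let $T_k=\sum_{i\in I^{s_k}}u_k(i)g_k(\sigma i)$, where $1\le s_k\le j$ and no symmetry is assumed. Under either resampling, $E_\sigma\prod_kT_k$ is a linear combination of boundedly many contractions with $r$ sets of size at most $j$. The coefficients do not depend on the $g_k$. In particular, $\alpha(r),\beta(r)\le\gamma_d(r)$.

The lower bound for permutation has three steps. First, suitable data tables isolate a single contraction from a moment, multiplied by a coefficient that depends on the design. Second, an alternating sum of these coefficients over sub-designs is a nonzero multiple of a hafnian, and the hafnian does not depend on the pattern. Third, if the design has enough disjoint interactions, the hafnians cannot all vanish.

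## 3 Permutation

We call $w$ a *set design* if $w(i)$ depends only on the set of entries of $i$, and we then write $w(e)$ for $1\le|e|\le d$. Every design of order at most two is a set design. So is every design that vanishes at repeated indices. For an arbitrary design, $w(e)$ still makes sense when $|e|=d$. Weights of smaller sets are used below only for set designs.

Let $G$ be a function on the $s$-subsets of $[n]$, where $s\le d$. Spread each value $G(f)$ evenly over the $d$-tuples whose set of entries is $f$. This gives a symmetric table, whose statistic under a bijection $\sigma$ is
$$T_w(G;\sigma)=\sum_{|e|=s}w(e)G(\sigma e).$$

**Definition 3.** Let $F$ be $j$-uniform with tables $g_k$, and let $n\ge jrN$. Let $D_v$ be the number of $k$ with $v\in e_k$, and let $\zeta_v$ be a primitive $D_v$-th root of unity. Label $jrN$ points of $[n]$ by the triples $(v,y,c)$ with $v\in V$, $y\in[N]$ and $c\in[D_v]$. The *probes* of $F$ are the functions on $j$-subsets given by
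$$H_k\big(\{(v,y_v,c_v):v\in e_k\}\big)=g_k(y)\prod_{v\in e_k}\zeta_v^{c_v},$$
with $H_k=0$ on all other $j$-subsets.

The roots of unity play the same role as in Good's formula for cumulants [6]. Define the *matching form*
$$\operatorname{Mat}(H_1,\dots,H_r)=\sum_{f_1,\dots,f_r\text{ pairwise disjoint}}\ \prod_kH_k(f_k).$$

**Proposition 2.** Let $\Phi$ be an $r$-linear form with real coefficients on functions of $j$-subsets of $[n]$, invariant under simultaneous relabeling of $[n]$. On the probes of $F$,
$$\Phi(H_1,\dots,H_r)=\kappa_F(\Phi)\,C_F(g),$$
where the real number $\kappa_F(\Phi)$ does not depend on $N$ or $g$. Moreover, $\kappa_F(\operatorname{Mat})\ne0$.

For $d$-uniform $F$ and $n\ge dr$, write $\kappa_F(w)$ for the coefficient of the form $E_\sigma\prod_kT_w(H_k;\sigma)$. If $\kappa_F(w)\ne0$, then (1) gives
$$\operatorname{cost}\big(C_F\text{ with }N=\lfloor n/(dr)\rfloor\big)\le 2^r\operatorname{cost}\big(E_\sigma T_w^r\big)+O(n^d).\tag{2}$$
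We call $w$ *$r$-complete* if $\kappa_F(w)\neq0$ for every $d$-uniform pattern with $r$ sets.

**Definition 4.** A *$j$-cube* $J$ is a set of $j$ disjoint ordered pairs $(a_l^0,a_l^1)$ of distinct indices. For a set $Y$ of at most $d-j$ other indices, put
$$\Delta_Y(J)=\sum_{\varepsilon\in\{0,1\}^j}(-1)^{j-|\varepsilon|}\,w\big(Y\cup\{a_1^{\varepsilon_1},\dots,a_j^{\varepsilon_j}\}\big).$$
The cube is *active* if some $\Delta_Y(J)$ is nonzero. Let $\nu_j(w)$ be the largest number of active $j$-cubes on disjoint sets of indices, with $\nu_{d+1}=0$.

For example, when $d=2$, the cube $\{(a,b),(c,e)\}$ is active if $w(a,c)-w(a,e)-w(b,c)+w(b,e)\ne0$. This is the usual interaction contrast of a two-way table.

**Definition 5.** Let $P\subseteq I$ have size $p$, with $p+j\le s\le d$. The pair $(w,P)$ is *$(j,s)$-regular* if each $j$-cube $J$ outside $P$ has a number $\Delta(J)$ such that, whenever $|Y|=s-j$,
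$$\Delta_Y(J)=\begin{cases}\Delta(J)&\text{if }P\subseteq Y,\\0&\text{otherwise.}\end{cases}$$

Every design is $(d,d)$-regular with $P=\emptyset$. The other cases are needed only for Proposition 6(b).

Let $\mathcal C$ be a set of disjoint ordered pairs of indices outside $P$. For $\varepsilon\in\{0,1\}^{\mathcal C}$, let $w_\varepsilon$ be the sub-design that keeps $a_l^{\varepsilon_l}$ and deletes its partner, for each $l\in\mathcal C$. For $A\subseteq\mathcal C$ of size $jr$, define
$$\operatorname{haf}(A)=\sum_{(J_1,\dots,J_r)}\prod_k\Delta(J_k),$$
where the sum is over ordered partitions of $A$ into $j$-cubes.

**Proposition 3.** Let $(w,P)$ be $(j,s)$-regular, and let $G_1,\dots,G_r$ be functions on the $s$-subsets of $[m]$, where $m=n-|\mathcal C|$. Put $G_k^\downarrow(f)=\sum_{e\supseteq f}G_k(e)$ for $|f|=p+j$. Then the multilinear polynomial representing
$$\varepsilon\mapsto E_\sigma\prod_kT_{w_\varepsilon}(G_k;\sigma)$$
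has degree at most $jr$. For $|A|=jr$, its coefficient of $\prod_{l\in A}\varepsilon_l$ is
$$\frac{p!\,(j!)^r\,(m-p-jr)!}{m!}\ \operatorname{haf}(A)\sum_{|B|=p}\ \sum_{f_1,\dots,f_r}\ \prod_kG_k^\downarrow(B\cup f_k),\tag{3}$$
where the $f_k$ run over pairwise disjoint $j$-subsets of $[m]\setminus B$.

When $j=s=d$, the double sum is just $\operatorname{Mat}(G_1,\dots,G_r)$.

It remains to find a nonzero hafnian. We work in the commutative algebra $\mathcal A=\mathbb R[x_l:l\in\mathcal C]/(x_l^2:l\in\mathcal C)$, which Yu [11] used to study permanental rank. Writing $x^J=\prod_{l\in J}x_l$, the number $\operatorname{haf}(A)$ is the coefficient of $x^A$ in $(\sum_J\Delta(J)x^J)^r$.

Cancellation does occur. The form $(x_1+x_2)x_3+(x_1-x_2)x_4$ has two disjoint monomials, yet its square is zero. The next result shows that cancellation loses only a constant factor. Put $c_1=1$ and $c_j=j(1+c_{j-1})$, so that $c_2=4$.

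**Proposition 4.** If $Q\in\mathcal A$ is homogeneous of degree $j\ge1$ and $Q^{m+1}=0$, then $Q$ has at most $c_jm$ pairwise disjoint monomials.

These three facts give the result for individual designs.

**Proposition 5.** Fix $d$ and $r$.

(a) If $\nu_d(w)>c_d(r-1)$, then for each $d$-uniform pattern $F$ with $r$ sets, one can delete exactly $dr$ indices so that the remaining design has $\kappa_F\ne0$.

(b) Delete each index independently with a fixed probability $\theta\in(0,1)$. The remaining design is $r$-complete with probability tending to one as $\nu_d(w)\to\infty$, uniformly in $w$.

(c) Let $w(i)=\psi(Z_{i_1},\dots,Z_{i_d})$ for a symmetric measurable $\psi$ and i.i.d. covariates $Z_i$. If a given $d$-cube is active with positive probability, then $w$ itself is $r$-complete with probability tending to one as $n\to\infty$.

The deletion in (a) cannot be omitted. Place any design on one half of the indices, its negative on the other half, and zero elsewhere. Then $\nu_d$ can be arbitrarily large, but all odd permutation moments vanish.

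**Proposition 6.** Let $\mathcal W$ be hereditary.

(a) If $\nu_d$ is unbounded on $\mathcal W$, then $\alpha(r)=\gamma_d(r)$ for every $r$.

(b) Suppose that $\mathcal W$ consists of set designs, and let $j\ge1$ be least such that $\nu_{j+1}$ is bounded on $\mathcal W$. There is a constant $K$, depending only on $\mathcal W$, such that for every $r$,
$$\gamma_j(r)-d\le\alpha(r)\le\gamma_j(r)+K.$$

(c) Let $d=2$. Suppose that each member has the form $w(a,b)=u_a+u_b$ for distinct $a,b$ outside a set of uniformly bounded size. Then $\sup_r\alpha(r)<\infty$. In every other case, $\alpha(r)=\gamma_2(r)$ for every $r$.

## 4 Bootstrap

As in [12], an *index paragraph* $\lambda=(\lambda^1,\dots,\lambda^r)$ is a sequence of $r$ tuples of length $d$. The sets of entries of these tuples form a pattern $F_\lambda$, with union $V$. Put
$$w[\lambda]=\sum_{\varphi:V\to I\text{ injective}}\ \prod_kw(\varphi\lambda^k).$$
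This is a positive multiple of the index function orbit sum of [12]. We say that $\lambda$ *occurs* in $w$ if some term of the sum is nonzero.

**Proposition 7.** For a hereditary family $\mathcal W$,
$$\beta(r)=\max\Big(\{d\}\cup\{\gamma(F_\lambda): w[\lambda]\ne0\text{ for arbitrarily large }w\in\mathcal W\}\Big),$$
where $\lambda$ has $r$ tuples. Let $\beta^+(r)$ be the same maximum over paragraphs that occur in arbitrarily large members. Then $\beta(r)\le\beta^+(r)\le\beta(2r)$. For nonnegative weights, $\beta(r)=\beta^+(r)$.

Thus the bootstrap pays only for patterns present in the support of the weights. Permutation can turn a few disjoint interactions into every pattern of the same size.

## 5 Results for common statistics

Table 1 lists four families of second order, each taken together with its sub-designs. Unlisted weights are zero.

Table 1: Cost exponent of the $r$-th moment.

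| Statistic | $w(a,b)=1$ when | Permutation | Bootstrap |
|---|---|---|---|
| One against the rest | exactly one of $a,b$ is $1$ | $2$ | $2$ |
| Unweighted | always | $2$ | $\gamma_2(r)$ |
| Lag-one serial | $b=a\pm1$ | $\gamma_2(r)$ | $2$ |
| Two groups | $a,b$ are in the same group | $\gamma_2(r)$ | $\gamma_2(r)$ |

In the first two rows, the permuted statistic takes at most $n$ values, all computable in $O(n^2)$ operations. In the last two rows, $\nu_2$ is unbounded. For the bootstrap, the patterns in rows one and three are forests with repeated edges, which are contracted leaf by leaf. In rows two and four, every pattern occurs.

At $r=3$ and $r=4$, each entry $\gamma_2(r)$ equals $\omega$. Restricting to positive definite tables does not help, since a polynomial is determined by its values on an open set.

For the family of all designs we have $\alpha(r)=\beta(r)=\gamma_d(r)$, which agrees with the comparison in [12]. Family by family, however, neither exponent bounds the other unless $\gamma_2(r)=2$.

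Some common weights change with the sample, so their families are not hereditary. They are often still covered. For $r\ge2$, the maximum $\gamma_2(r)$ is attained by a $2$-uniform pattern with all $D_v\ge2$. To see this, sum out vertices of degree one at cost $O(N^2)$, and restore the number of sets by repeating a remaining one. If none remains, use $r$ copies of one set.

The probes of such a pattern have zero row sums. Hence replacing $w(a,b)$ by $t\,w(a,b)+u_a+u_b$ multiplies $\kappa_F$ by $t^r$. The two-group modified $F$ statistic of [12] and the two-sample maximum mean discrepancy arise in this way from row four, with $t\ne0$. Taken over all group sizes, both have permutation exponent $\gamma_2(r)$.

## 6 Conclusion

For hereditary families of second order, knowing the weights lowers the permutation exponent only when they are additive outside a bounded set. A faster exact algorithm for serial or two-sample moments would therefore be a faster algorithm for every contraction of that size. The bootstrap, in contrast, benefits from tree-like supports.

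We have not determined the numbers $\gamma_j(r)$ in general. For $d\ge3$, our permutation classification omits families with bounded $\nu_d$ whose weights depend on the multiplicities of repeated indices. We also leave open how cheap the even moments of one exceptional design can be when no deletion is allowed.

## Supplementary material

### Proof of Proposition 1

Expand the product, and group the terms by the partition that records which index positions hold equal indices. The expected data product depends only on this partition. For the bootstrap it is a multiple of a contraction, with one variable per block. For permutation it is a multiple of the same sum restricted to distinct values. Möbius inversion on the partition lattice writes the restricted sum as a combination of contractions for coarser partitions. ∎

### Proof of Proposition 2

Regard each $H_k$ as a symmetric tensor with $j$ slots that vanishes at repeated entries. For a partition $\rho$ of the $jr$ slots, let $\delta_\rho$ be the sum of $\prod_kH_k$ over all assignments of points to slots that are constant on each block. By invariance and Möbius inversion, $\Phi$ is a real linear combination of the $\delta_\rho$.

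Call $v$ the color of the point $(v,y,c)$, and split $\delta_\rho$ according to the colors assigned to its blocks. A coloring contributes only if the slots of each $H_k$ receive every color in $e_k$ exactly once. Then exactly $D_v$ slots have color $v$.

For a block of color $v$ and size $b\le D_v$, summing over $c$ gives the factor $\sum_c\zeta_v^{bc}$. This vanishes unless $b=D_v$. So a contributing coloring has exactly one block of each color, and it contributes $(\prod_vD_v)\,C_F(g)$. The number of such colorings does not depend on $N$ or $g$. This proves the first claim.

For the matching form, take $N=1$ and all $g_k=1$. Disjointness says that the $D_v$ sets containing color $v$ use distinct values of $c$. Hence
$$\kappa_F(\operatorname{Mat})=\prod_v\Big(D_v!\prod_{c=1}^{D_v}\zeta_v^c\Big)\ne0.\qquad∎$$

### Proof of Proposition 3

Give the name $l$ to the index kept from pair $l$. Then all the $w_\varepsilon$ have a common index set of size $m$, which contains $P$ and $\mathcal C$.

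For an $s$-set $e$, expand $w_\varepsilon(e)$ as a multilinear polynomial in the $\varepsilon_l$ with $l\in e\cap\mathcal C$. The coefficient of $\varepsilon^J$ is $\Delta_Y(J)$, where $Y$ is $e\setminus J$ evaluated at $\varepsilon=0$.

If $|J|>j$, choose a $j$-cube $J'\subset J$ and another pair $(a^0,a^1)$ of $J$. The coefficient is a signed sum of differences
$$\Delta_{Y'\cup\{a^1\}}(J')-\Delta_{Y'\cup\{a^0\}}(J').$$
These vanish by regularity, because $a^0,a^1\notin P$. If $|J|=j$, the coefficient is $\Delta(J)$ when $P\subseteq e$, and zero otherwise.

Since $\sigma$ is a bijection, it follows that $T_{w_\varepsilon}(G_k;\sigma)$ has degree at most $j$, with degree-$j$ part
$$\sum_{J\subseteq\mathcal C,\ |J|=j}\Delta(J)\,G_k^\downarrow\big(\sigma(P\cup J)\big)\,\varepsilon^J.$$

Multiply these $r$ polynomials. The reduction $\varepsilon_l^2=\varepsilon_l$ lowers degree, so $\varepsilon^A$ arises only from the degree-$j$ parts, through ordered partitions $(J_1,\dots,J_r)$ of $A$. For every such partition, $(\sigma P,\sigma J_1,\dots,\sigma J_r)$ is uniform over sequences of disjoint sets of sizes $p,j,\dots,j$. Taking expectations gives (3). ∎

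### Proof of Proposition 4

We use induction on $j$. If $j=1$ and $Q$ contains $m+1$ variables, then their product has a nonzero coefficient in $Q^{m+1}$. This proves the base case.

Let $j\ge2$ and $Q\ne0$. By decreasing $m$, we may assume that $Q^m\ne0$. Fix a monomial $x^A$ of $Q^m$, and put $D=|A|=jm$. Suppose that $Q$ has $L$ pairwise disjoint monomials. At least $L-D$ of them avoid $A$. Choose one variable from each of these, and let $U$ be the set of chosen variables. Write
$$Q=Q_0+\sum_{u\in U}x_uQ_u+(\text{terms with at least two variables from }U),$$
where $Q_0$ and the $Q_u$ contain no variable from $U$.

The part of $Q^{m+1}=0$ that is linear in $U$ gives $Q_0^mQ_u=0$ for every $u\in U$. Since $A\cap U=\emptyset$, the monomial $x^A$ occurs in $Q_0^m$.

Each chosen monomial, with its variable $x_u$ removed, occurs in $Q_u$. A generic real linear combination $R$ of the $Q_u$ therefore contains all these shortened monomials. It has degree $j-1$ and satisfies $Q_0^mR=0$.

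Write $R=R_1+R_2$, where $R_1$ collects the monomials that meet $A$. Among any $D+1$ monomials of $R_1$, two share a variable, so $R_1^{D+1}=0$. From $Q_0^mR_2=-Q_0^mR_1$ we obtain
$$Q_0^mR_2^{D+1}=(-1)^{D+1}Q_0^mR_1^{D+1}=0.$$

Now $R_2$ has no variable in $A$, and $Q_0^m$ is homogeneous of degree $|A|$. So the terms on the left that are divisible by $x^A$ add up to $x^AR_2^{D+1}$ times a nonzero constant. Hence $R_2^{D+1}=0$.

The form $R_2$ has at least $L-D$ disjoint monomials. Induction gives $L-D\le c_{j-1}D$, that is, $L\le c_jm$. ∎

### Proof of Proposition 5

We apply Proposition 3 with $j=s=d$ and $P=\emptyset$, taking for $G_k$ the probes of $F$ with $N=1$ and $g_k=1$. By Proposition 2, we obtain the following fact.

$(*)$ The function $\varepsilon\mapsto\kappa_F(w_\varepsilon)$ is a real multilinear polynomial of degree at most $dr$. For $|A|=dr$, its coefficient of $\varepsilon^A$ is $\operatorname{haf}(A)$ times a nonzero constant.

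(a) Take more than $c_d(r-1)$ disjoint active cubes, and form $Q=\sum_J\Delta(J)x^J$ over all $d$-sets $J$ of their pairs. Proposition 4 gives $Q^r\ne0$. So some set $A$ of $dr$ of these pairs has $\operatorname{haf}(A)\ne0$. Apply $(*)$ with $\mathcal C=A$. The polynomial is nonzero, so $\kappa_F(w_\varepsilon)\ne0$ for some $\varepsilon$.

(b) We use a theorem of Razborov and Viola [9], as stated in [8, Theorem 1.3]. Suppose that a real multilinear polynomial of degree $D$ in independent uniform signs has $t$ pairwise disjoint monomials of degree $D$. Then it vanishes with probability at most $Bt^{-1/(D2^{D+1})}$, where $B$ is an absolute constant. Passing from bits to signs only rescales the top coefficients.

Fix $\nu_d(w)$ disjoint active cubes. Call a cube *split* if exactly one index survives in each of its pairs. The cubes are split independently, each with probability $(2\theta(1-\theta))^d$. So the number $L$ of split cubes tends to infinity in probability.

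Condition on which cubes are split, and on the fate of every index outside them. Let $\mathcal C$ be the set of pairs of the split cubes. The surviving design is then $w_\varepsilon$, restricted to the surviving indices, with $\varepsilon$ uniform on $\{0,1\}^{\mathcal C}$.

Divide the split cubes into groups of $c_dr$. As in (a), each group supplies a set $A$ with nonzero hafnian. By $(*)$, the polynomial $\kappa_F(w_\varepsilon)$ has $\lfloor L/(c_dr)\rfloor$ disjoint monomials of top degree $dr$. It therefore vanishes with probability tending to zero. A union bound over the finitely many patterns completes the proof.

(c) Draw $n$ pairs of independent covariates, and keep one from each pair uniformly at random. The resulting design has the law of $w$. The pairs form $\lfloor n/d\rfloor$ disjoint cubes, which are active independently with a fixed positive probability. Condition on the covariates and argue as in (b). ∎

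### Proof of Proposition 6

**Part (a).** Proposition 1 gives the upper bound. For the lower bound, let $F$ be $d$-uniform with $\gamma(F)=\gamma_d(r)$. For every large $N$, heredity provides a member with $drN+dr$ indices and $c_dr$ disjoint active $d$-cubes. Proposition 5(a) gives a member with $drN$ indices and $\kappa_F\ne0$. Now (2) gives $\gamma(F)\le\alpha(r)$.

**Part (b), upper bound.** We condition on the images of a small set of indices, as in vertex cover algorithms for subgraph counting [5, 10].

Let $S$ be the set of indices in a maximal disjoint family of active $(j+1)$-cubes. It has bounded size and meets every active $(j+1)$-cube. For large $n$, choose a set $Z$ of $d$ further indices, and put $S'=S\cup Z$.

For each $R\subseteq S'$ and $t\ge0$ with $1\le|R|+t\le d$, fix distinct $z_1,\dots,z_t\in Z\setminus R$. Let $i_1,\dots,i_t$ be distinct indices outside $S'$. Consider the weight of $R$ together with one index from each pair $(z_l,i_l)$, as a multilinear polynomial in the $t$ choices. The pairs avoid $S$, so its coefficients of degree above $j$ vanish. Evaluating at the choice of all the $i_l$ gives
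$$w(R\cup\{i_1,\dots,i_t\})=\sum_{J\subseteq[t],\ |J|\le j}u_{R,t,J}(i_J),\tag{4}$$
where $u_{R,t,J}$ depends only on the indices $i_J=(i_l)_{l\in J}$.

Let $\bar h(f)$ be the sum of $h$ over tuples whose set of entries is $f$. Then
$$T_w=\sum_{R,t,J}\frac1{t!}\sum_{i_1,\dots,i_t\notin S'\text{ distinct}}u_{R,t,J}(i_J)\,\bar h\big(\sigma R\cup\{\sigma i_1,\dots,\sigma i_t\}\big).$$

Condition on $\sigma|_{S'}$. Summing over the $i_l$ with $l\notin J$ amounts to summing over all distinct data points outside $\sigma S'$ and $\sigma i_J$. The result is a table evaluated at $\sigma i_J$, and this table is computable from $h$ in $O(n^d)$ operations.

Thus $T_w$ is a sum of boundedly many statistics of order at most $j$, under a uniform bijection of the remaining indices. Constant terms count as statistics of order one. Apply Proposition 1, and average over the at most $n^{|S'|}$ values of $\sigma|_{S'}$. This gives
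$$\alpha(r)\le\max_{w\in\mathcal W}|S'|+\max\{d,\gamma_j(r)\}\le\gamma_j(r)+K.$$

**Part (b), regular members.** The lower bound is trivial if $j=1$ or $r=1$. So let $j,r\ge2$, in which case $\nu_j$ is unbounded. We first show that, for some fixed $s$ and $p$, the family contains $(j,s)$-regular pairs with $|P|=p$ and arbitrarily many disjoint cubes with $\Delta\ne0$.

Call $(w,P)$ *admissible* if $w\in\mathcal W$ and $P$ meets every active $(j+1)$-cube. For an admissible pair and a $j$-cube $J$ outside $P$, the number $\Delta_Y(J)$ depends on $Y$ only through $|Y|$ and $Y\cap P$. Indeed, exchanging one element of $Y\setminus P$ for an unused index outside $P$ changes it by a difference of a $(j+1)$-cube outside $P$, which is zero.

Let $\mu_s(w,P)$ be the largest number of disjoint $j$-cubes outside $P$ that have $\Delta_Y\ne0$ for some $Y$ of size $s-j$. With $P=S$ as above, the pair is admissible and $\sum_s\mu_s\ge\nu_j(w)-|S|$. So for some $s$ and $p$, the quantity $\mu_s$ is unbounded on admissible pairs with $|P|=p$. Fix such an $s$, and take the least such $p$. If $p=0$, these pairs are already regular.

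If $p>0$, then $\mu_s\le L_0$ for some constant $L_0$ on admissible pairs with $|P|=p-1$. Take an admissible $(w,P)$ with $|P|=p$ and $\mu_s$ large. Deleting any $u\in P$ from both $w$ and $P$ leaves an admissible pair. Hence there is a set $X_u$ of at most $2jL_0$ indices outside $P$ with the following property: it meets every $j$-cube outside $P$ that has $\Delta_Y\ne0$ for some $Y\not\ni u$ of size $s-j$.

Delete all the $X_u$. For each surviving cube, $\Delta_Y\ne0$ with $|Y|=s-j$ forces $P\subseteq Y$. At most $2jpL_0$ of the disjoint cubes counted by $\mu_s$ are lost. The others keep a nonzero difference, because $Y\setminus P$ can be moved to surviving indices. So the remaining pair is $(j,s)$-regular and has as many of the required cubes as we wish.

**Part (b), lower bound.** Let $F$ be $j$-uniform with $\gamma(F)=\gamma_j(r)$. Let $N$ be large, and put $m=p+jrN$. Regularity survives deletion outside $P$. So we may take a regular member with $m+jr$ indices and $c_jr$ disjoint cubes with $\Delta\ne0$. Proposition 4 gives a set $A$ of $jr$ pairs with $\operatorname{haf}(A)\ne0$. Take $\mathcal C=A$.

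Fix $B_0\subseteq[m]$ of size $p$, and place the probes $H_k$ of $F$ on $[m]\setminus B_0$. Choose $G_k$ so that $G_k^\downarrow(B_0\cup f)=H_k(f)$, and so that $G_k^\downarrow$ vanishes on sets not containing $B_0$. This is possible because the inclusion matrix of $t$-subsets against $s$-subsets of $[m]$ has rank $\binom mt$ when $t\le s\le m-t$ [7]. Applying a fixed right inverse costs $O(m^{2d})$.

In (3), a nonzero term with $B\ne B_0$ would require every $f_k$ to contain $B_0\setminus B$. This is impossible, since the $f_k$ are disjoint and $r\ge2$. So (3) is a nonzero multiple of $\operatorname{Mat}(H_1,\dots,H_r)$, and hence of $C_F(g)$ by Proposition 2.

The coefficient (3) is an alternating sum of the joint moments of the $2^{jr}$ designs $w_\varepsilon\in\mathcal W$. By (1),
$$\gamma_j(r)\le\max\{2d,\alpha(r)\}\le\alpha(r)+d.$$

**Part (c).** If the weights are additive outside a set, then every active $2$-cube meets that set. Conversely, suppose that $\nu_2$ is bounded. Take $j=1$, $R=\emptyset$ and $t=2$ in (4), and average over the two orders of $i_1,i_2$. This shows that $w$ is additive outside $S'$. So the stated condition is equivalent to boundedness of $\nu_2$. The claims follow from (b) with $\gamma_1(r)=1$, and from (a). ∎

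### Proof of Proposition 7

Expanding the moment, as in [12, Proposition 8], gives
$$E_\sigma T_w^r=\sum_\lambda n^{-|V|}\,w[\lambda]\,C_{F_\lambda}(g),\qquad g_k(y)=h(y\circ\lambda^k),$$
where $\lambda$ runs over the finitely many paragraphs up to renaming of entries. In all sufficiently large members, only paragraphs included in the stated maximum contribute. This proves the upper bound.

For the lower bound, fix $\lambda$ with $w[\lambda]\ne0$ for arbitrarily large members. The sum of $w'[\lambda]$ over all sub-designs $w'$ of a given size at least $|V|$ is a positive multiple of $w[\lambda]$. So for every $N$, there is a member $w$ with $n=(dr)^2N$ indices and $w[\lambda]\ne0$.

Write $F_\lambda=(e_1,\dots,e_r)$, and let $g_1,\dots,g_r$ be arbitrary tables. For $t\in\{0,\dots,dr\}$, label $|V|Nt$ data points by triples $(v,y,c)\in V\times[N]\times[t]$. Call $(v,y)$ the *type* of such a point. Define a symmetric table $h_k$ as follows. Its value is $g_k(y)$ if the types of its arguments are a rearrangement of $((v,y_v))_{v\text{ in }\lambda^k}$, for a necessarily unique $y\in[N]^{e_k}$. All its other values are zero.

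Under the bootstrap, each index independently draws each type with probability $t/n$. Expand $E_\sigma\prod_kT_w(h_k;\sigma)$ over index tuples $i^1,\dots,i^r$ and over the types drawn by their $q$ distinct entries. Each term depends on $t$ only through the factor $(t/n)^q$. So the joint moment is a polynomial in $t$ of degree at most $dr$.

A nonzero term uses every $v\in V$, so $q\ge|V|$. When $q=|V|$, each $v$ is drawn by exactly one index $\varphi(v)$, and $i^k$ is a rearrangement of $\varphi\lambda^k$. If $\lambda^k$ has $m_k$ distinct rearrangements, the coefficient of $t^{|V|}$ is therefore
$$n^{-|V|}\Big(\prod_km_k\Big)\,w[\lambda]\,C_{F_\lambda}(g).$$
Interpolation in $t$ and (1) recover $C_{F_\lambda}(g)$ from $(dr+1)2^r$ moments, with $O(n^d)$ further operations. Hence $\gamma(F_\lambda)\le\beta(r)$.

Finally, $w[\lambda]\ne0$ implies that $\lambda$ occurs, and the converse holds for nonnegative weights. For arbitrary real weights, suppose that $\lambda$ occurs, and let $\lambda'$ list each of its tuples twice. Then $w[\lambda']$ is a sum of squares with a nonzero term. Setting the extra tables to one shows that $\gamma(F_{\lambda'})\ge\gamma(F_\lambda)$. Therefore $\beta^+(r)\le\beta(2r)$. ∎
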